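# From Unpaired Domains to Invariant Data: A Sharp Computational Threshold in the Number of Counterfactual Pairs, Assuming Continuous LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Counterfactual Matching (NCM) removes an $s$-dimensional spurious subspace of $\mathbb R^d$ using $s$ clean counterfactual pairs. Can a learner that also exploits its labeled data manage with fewer? We show that the answer depends on running time. Suppose that invariant and spurious features are linearly mixed and independent given the label, and that two training domains satisfy a quantitative diversity condition. Then no pairs are needed: an exhaustive search recovers the spurious subspace from polynomially many unpaired samples. We then construct models of this kind on which, assuming the hardness of Continuous Learning With Errors (CLWE), every polynomial-time learner with at most $s-1$ random pairs has worst-domain error $1/2-o(1)$. This holds for $s=o(d)$, for test shifts of polynomial size, and for nonlinear classifiers. With $s$ clean pairs, NCM attains the optimal error asymptotically. For Gaussian pair noise of level $\sigma\le1$, bounded test shifts and $s\le d/4$, the threshold has order $s+\sigma^2d$, and NCM attains it too.

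## 1 Introduction

Bai et al. (2025) propose learning from invariant pairs, which are two inputs that differ only in spurious features. Their method, NCM, estimates the spurious subspace by a truncated SVD of the pair differences and then fits a predictor orthogonal to it. They prove that $s$ linearly independent clean differences suffice, and they bound the damage caused by noise.

NCM estimates the subspace from the pairs alone. Yet a learner usually also holds a large labeled sample from the domains that the pairs connect. This sample could reveal the subspace by itself, or fill in what a few pairs miss. A lower bound that ignores it says little about whether pairs are worth collecting. We therefore ask: **if the unpaired training data already determine the spurious subspace, how many pairs are still needed?**

For unrestricted learners the answer is none. For efficient learners it can be as many as NCM uses. Our contributions are the following.

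- For conditionally independent features, suitably reweighted differences of unrelated samples average to exact spurious directions. Under a diversity condition, this gives a learner that needs no pairs (Theorem 1).
- Assuming CLWE, we construct models satisfying that condition on which efficient learners do no better than guessing, asymptotically. This happens with $s-1$ clean pairs when $s=o(d)$ and shifts are polynomially large. It also happens with $o(s+\sigma^2d)$ noisy pairs when $s\le d/4$ and shifts are bounded (Theorem 2).
- On these models NCM meets the first threshold exactly and, for $\sigma\le1$, the second up to a constant (Proposition 3).

**Notation:** $P_V$ is the orthogonal projector onto $V$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\varphi$ for the standard Gaussian density in any dimension and $\Phi$ for the normal distribution function. Asymptotics are as $d\to\infty$. A quantity is *negligible* if it is $d^{-\omega(1)}$.

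## 2 Problem Setup

**Definition 1** (Two-Domain Model). *Let $y\in\{\pm1\}$ and $x=G(z_{\rm inv},z_{\rm spu})$, where $z_{\rm inv}\in\mathbb R^{d-s}$, $z_{\rm spu}\in\mathbb R^s$ and $G$ is an unknown invertible matrix. There are two training domains, $+$ and $-$. The law of $(z_{\rm inv},y)$ is the same in both. In each, $z_{\rm inv}$ and $z_{\rm spu}$ are independent given $y$. The spurious subspace is $S=G(\{0\}\times\mathbb R^s)$.*

The Gaussian case underlies much of the theory of invariant learning (Rosenfeld et al., 2021; Chen et al., 2022; Wang et al., 2022).

**Definition 2** (Noisy Pair). *A clean pair consists of the inputs that one random draw of the exogenous variables produces in the two domains. A pair of noise level $\sigma$ adds independent $N(0,\sigma^2I_d)$ noise to the second input.*

A learner receives labeled samples from both domains and $k$ independent pairs, with their labels. It knows $s$ and $\sigma$. It is *efficient* if it runs in time $\mathrm{poly}(d)$ and outputs a classifier that can be evaluated in time $\mathrm{poly}(d)$. As usual for CLWE, reals are represented with polynomially many bits, and we suppress negligible rounding errors.

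**Assumption 1** (CLWE). *Let $w$ be uniform on the unit sphere of $\mathbb R^m$. Consider independent samples $(g,\psi)$ with*
$$g\sim N(0,I_m),\qquad \psi=6\sqrt m\,\langle w,g\rangle+N(0,\tfrac14)\pmod{2\pi}.$$
*No circuit of size $\mathrm{poly}(m)$ has advantage $1/\mathrm{poly}(m)$ in distinguishing them from samples in which $\psi$ is uniform and independent of $g$.*

Bruna et al. (2021) give a quantum polynomial-time reduction to CLWE from worst-case approximation of the shortest vector problem within polynomial factors. It applies whenever the frequency is at least $2\sqrt m$, the noise width lies in $(0,1)$, and their ratio is polynomially bounded. In their normalization, our frequency is $6\sqrt{m/2\pi}$ and our width is $1/\sqrt{8\pi}$. Gupte et al. (2022) give a classical reduction from LWE to CLWE.

## 3 Manufacturing Invariant Differences from Unpaired Data

Draw $x$ from domain $+$ and $x'$ from domain $-$, independently and both conditioned on $y=1$. Their difference contains invariant features as well as spurious ones. A weighted average removes the invariant part. Define
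$$D(\xi)=\mathbb E\big[(x-x')\,e^{i\langle\xi,\,x+x'\rangle}\big],\qquad \xi\in\mathbb R^d .$$

**Proposition 1** (Reweighted Random Pairs). *In a two-domain model with finite first moments, the real and imaginary parts of $D(\xi)$ lie in $S$ for every $\xi$.*

**Definition 3** (Diversity). *The model is $(T,\lambda)$-diverse if, for each unit $v\in S$, some $\xi$ with $\|\xi\|\le T$ satisfies $|\langle v,D(\xi)\rangle|\ge\lambda$.*

This condition extends familiar ones. The vector $D(0)$ is the difference of the class means. When that difference vanishes, the Jacobian of $D$ at zero is $i$ times the difference of the class covariances.

Let $\hat D$ be the empirical version of $D$ on $n$ independent draws of $(x,x')$. Let $\hat P$ be a rank-$s$ orthogonal projector minimizing $\sup_{\|\xi\|\le T}\|(I-\hat P)\hat D(\xi)\|$.

**Theorem 1** (No Pairs Are Needed Statistically). *Suppose a two-domain model is $(T,\lambda)$-diverse and $\mathbb E\|x\|^2,\mathbb E\|x'\|^2\le M^2$, with $M,T\ge1$. Then, for an absolute constant $C$,*
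$$\mathbb E\|\hat P-P_S\|\le\frac{CM}{\lambda}\sqrt{\frac{d\log(2MTn)}{n}} .$$

This projector can replace the one that NCM computes from pairs. Finding it, however, involves a search over $d$-dimensional frequencies.

## 4 Limits of Efficient Learners

### 4.1 The hard models

Let $1\le s\le d/4$. Fix a constant $\gamma>0$ and unit vectors $e\in\mathbb R^{d-s}$ and $f\in\mathbb R^s$. For a unit vector $w\in\mathbb R^s$, define the density
$$p_w(u)\propto\varphi(u)\big[1+\kappa\sin\big(\omega\langle w,u\rangle+q(u)\big)\big],\qquad q(u)=\frac{\|u\|^2-s}{2\sqrt s},\quad\kappa=e^{-1/8}.$$
Draw $G$ uniformly from the orthogonal group. For each sample, draw independently a uniform label $y$, a vector $\nu\sim N(0,I_{d-s})$ and a vector $u\sim p_w$. In domain $\pm$, set
$$z_{\rm inv}=y\gamma e+\nu,\qquad z_{\rm spu}=y\gamma f\pm u .$$
We use two settings of the parameters.

- **Low frequency:** $\omega=6\sqrt s$ and $w$ is uniformly random. Here we require $d\le s^{O(1)}$.
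- **High frequency:** $\omega=d^{\log d}$ and $w=f$. Here every $s$ is allowed, including $s=1$.

These are latent causal models in the sense of Bai et al. (2025). Equivalently, one draws $z_{\rm inv}$ first, sets $y=\mathrm{sign}(2\gamma\langle e,z_{\rm inv}\rangle+\text{logistic noise})$, and generates $z_{\rm spu}$ as a child of $y$. The coordinates of $u$ are dependent, which their definition permits.

The test domain indexed by $b\in\mathbb R^s$ sets $z_{\rm spu}=yb+N(0,I_s)$. For a learner with output $\hat h$, define
$$\mathrm{Err}_B=\mathbb E\sup_{\|b\|\le B\gamma}\mathbb P_b\big(\hat h(x)\ne y\big).$$
The expectation covers the model, the data and the learner's randomness. The best possible value is $\Phi(-\gamma)$. Indeed, this is the Bayes error at $b=0$, and the invariant classifier attains it for every $b$.

**Proposition 2** (The Hard Models Are Diverse). *For large $d$, every model in either setting is $\big(\omega+1,\,1/(25\sqrt s)\big)$-diverse, and its two training domains are at total variation distance at least $1/3$.*

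### 4.2 The threshold

**Theorem 2** (Pairs Are Needed Computationally). *Under Assumption 1, in either setting and for any $\sigma\ge0$, every efficient learner with $k$ pairs satisfies the following.*

a) *If $k\le s-1$ and $s=o(d)$, then $\mathrm{Err}_{d^2}\ge\frac12-o(1)$.*

b) *If $k=o(s+\sigma^2d)$, then $\mathrm{Err}_2\ge\frac12-o(1)$.*

For the matching upper bounds, let $\hat\mu$ be the average of $yx$ over the labeled sample. Given a projector $\hat P$, classify by the sign of $\langle(I-\hat P)\hat\mu,x\rangle$. By NCM we mean this rule with $\hat P$ taken from the rank-$s$ truncated SVD of the pair differences. It is their constrained problem with a ridge-penalized linear loss.

**Proposition 3** (Matching Upper Bounds). *In either setting, with $O(d^8)$ labeled samples and no hardness assumption:*

a) *The projector of Theorem 1, using no pairs, gives $\mathrm{Err}_{d^2}\le\Phi(-\gamma)+o(1)$.*

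b) *NCM with $s$ clean pairs gives $\mathrm{Err}_{d^2}\le\Phi(-\gamma)+o(1)$.*

c) *If $\sigma\le1$ and $k\ge s+\sigma^2d$, NCM gives $\mathrm{Err}_2\le\Phi(-\gamma)+C\gamma\sqrt{(s+\sigma^2d)/k}+o(1)$, with $C$ absolute.*

Three remarks explain these results.

**(i) One pair separates failure from success.** Take $\gamma=3$ and $s=o(d)$. With $s-1$ clean pairs, every efficient learner has error approaching at least $50\%$. With $s$ pairs, NCM has error approaching $0.14\%$. An unrestricted learner reaches the same error with no pairs.

**(ii) Pairs replace a search.** By Proposition 1, random same-label pairing would work if the right weights were known. In the hard models, useful weights oscillate at frequencies near $G(0,\omega w)$, and CLWE keeps those frequencies hidden. A clean pair supplies a spurious direction directly.

**(iii) More domains need not help.** In the low-frequency setting, Theorem 2 still holds if the learner also receives labeled data from polynomially many domains $z_{\rm spu}=y\gamma f+R_ju$, with independent uniform orthogonal matrices $R_j$. The sampler in Appendix A.5 generates these domains too, and each becomes the same Gaussian when the phases are uniform.

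## 5 Related Works

*Learning from pairs:* Heinze-Deml and Meinshausen (2021) and Mahajan et al. (2021) penalize differences within pairs. Bai et al. (2025) give the guarantees that we examine. Their revision, GRIT, adds finite-pair rates, a two-dimensional tightness example for its own estimator, and a minimax justification of its spectral step. Aimoldin et al. (2026) derive statistical limits for removing a shift direction. Theorem 2 differs in that it holds where pairs are statistically unnecessary, and it covers all efficient classifiers.

*Learning from unpaired domains:* Chen et al. (2022) and Wang et al. (2022) recover invariant features from changes in means and covariances. Proposition 1 extends the covariance idea to all frequencies. It is a relative of Kotlarski's (1967) identity and of the score differences used by Varıcı et al. (2023).

*Computational barriers:* Gu et al. (2025) prove worst-case hardness of finding invariant sets of covariates. Zhou et al. (2026) examine when an invariant subspace is learnable from unpaired environments. We do not claim that barriers for unpaired invariance learning are new. Our contribution is to locate the number of pairs at which the barrier disappears. Using pseudorandomness to separate statistical from computational sample complexity goes back to Decatur et al. (1999). Rejection sampling from CLWE comes from Bruna et al. (2021). Lemma 3 uses the information argument of Russo and Zou (2016).

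## 6 Conclusion and Discussion

Under CLWE, no efficient method can improve NCM's pair counts uniformly over diverse two-domain models, in the ranges stated above. The value of pairs can therefore be purely computational.

The lower bound concerns constructed models, and it does not rule out savings when the shift is visible in low moments. It assumes random pairs, rather than edits chosen by the learner. For $s=d^{o(1)}$, our construction needs a quasi-polynomial frequency. Whether a polynomial frequency suffices there remains open.

# Appendix

## A Proofs

For the hard models, write $\mu_0=\gamma(e,f)$, $\mu=G\mu_0$ and $\bar f=(0,f)$. The letter $C$ denotes absolute constants.

### A.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The four latent blocks of $x$ and $x'$ are independent, and the two invariant blocks have the same law. Exchanging the invariant blocks therefore preserves the joint law. It fixes $x+x'$ and negates $G(z_{\rm inv}-z'_{\rm inv},0)$. That component contributes zero to $D(\xi)$, and the remaining component lies in $S$. ∎

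*Proof of Theorem 1.* Let $\delta=\sup_{\|\xi\|\le T}\|\hat D(\xi)-D(\xi)\|$. By Proposition 1, the objective at $P_S$ is at most $\delta$. Hence $\|(I-\hat P)D(\xi)\|\le2\delta$ for all $\|\xi\|\le T$.

Consider the set $\{\mathrm{Re}(e^{i\alpha}D(\xi)):\alpha\in\mathbb R,\ \|\xi\|\le T\}\subset S$. By diversity, its support function is at least $\lambda$ in every unit direction of $S$. Its closed convex hull thus contains the ball of radius $\lambda$ in $S$. It follows that $\|(I-\hat P)P_S\|\le2\delta/\lambda$. The two projectors have equal rank, so $\|\hat P-P_S\|\le2\delta/\lambda$.

To bound $\mathbb E\delta$, restrict $\xi$ to a $1/(Mn)$-net of the ball. Since $\mathbb E\|x-x'\|\|x+x'\|\le2M^2$, this costs at most $4M/n$. Treat real and imaginary parts separately, and compute norms on a $1/2$-net of the unit sphere. The product of the two nets has at most $(15MTn)^d$ points.

After symmetrization, each point gives a Rademacher sum that is conditionally sub-Gaussian with variance proxy $n^{-2}\sum_j\|x_j-x_j'\|^2$. The maximal inequality and $\mathbb E\|x-x'\|^2\le4M^2$ give
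$$\mathbb E\delta\le CM\sqrt{d\log(2MTn)/n}.\qquad∎$$

### A.2 Proof of Proposition 2

Put $\epsilon=s^{-1/2}$. For standard Gaussian $g\in\mathbb R^s$, a Gaussian integral gives
$$F(v):=\mathbb E\,e^{i\langle v,g\rangle-iq(g)}=K\exp\Big(-\frac{\|v\|^2}{2(1+i\epsilon)}\Big),\qquad K=e^{i\epsilon s/2}(1+i\epsilon)^{-s/2}.$$
Here $|K|=(1+1/s)^{-s/4}\in[e^{-1/4},1]$ and $0\le\arg K\le s\epsilon^3/6\le1/6$. The characteristic function of $u$ is
$$\chi(\beta)=Z^{-1}\Big[e^{-\|\beta\|^2/2}+\tfrac{i\kappa}2F(\beta-\omega w)-\tfrac{i\kappa}2\overline{F(\beta+\omega w)}\Big],\tag{1}$$
where the normalizer is $Z=1+O(e^{-\omega^2/4})$. For large $d$, this shows that $p_w\le2\varphi$. Differentiating twice at zero shows that $\mathbb Euu^\top=I+o(1)$ in operator norm.

At $\beta=\omega w+v$ with $\|v\|\le1$, both $\chi$ and its gradient agree with those of $\frac{i\kappa}2F(v)$ up to $e^{-\Omega(\omega^2)}$. This error is $o(\epsilon)$ in both settings.

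Let $u'$ be an independent copy of $u$. For $\xi=G(0,\beta)$,
$$D(\xi)=e^{2i\langle\xi,\mu\rangle}G\Big(0,\ \mathbb E\big[(u+u')e^{i\langle\beta,u-u'\rangle}\big]\Big)=e^{2i\langle\xi,\mu\rangle}G\big(0,\ 2\,\mathrm{Im}(\bar\chi\nabla\chi)(\beta)\big).$$
Take $\beta=\omega w+v$ with $\|v\|=1$. Since $\mathrm{Im}(\nabla F/F)=\epsilon v/(1+\epsilon^2)$,
$$|\langle G(0,v),D(\xi)\rangle|\ge\frac{\kappa^2}{2}|F(v)|^2\frac{\epsilon}{1+\epsilon^2}-o(\epsilon)\ge\frac{e^{-7/4}}4\epsilon-o(\epsilon)\ge\frac\epsilon{25}.$$
This proves diversity.

Finally, the mean of $\sin(\omega\langle w,\pm u\rangle)$ is $\pm\mathrm{Im}\,\chi(\omega w)$. The total variation distance is therefore at least
$$\mathrm{Im}\,\chi(\omega w)\ge\tfrac\kappa2e^{-1/4}\cos(1/6)-o(1)>\tfrac13.\qquad∎$$

### A.3 Proof of Proposition 3

Let $\theta^*=G(e,0)$ and $\hat\theta=(I-\hat P)\hat\mu$. Because $(I-P_S)\mu=\gamma\theta^*$,
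$$\|\hat\theta-\gamma\theta^*\|\le\delta:=\|\hat\mu-\mu\|+\sqrt2\gamma\|\hat P-P_S\|.$$
Thus $\hat\theta/\|\hat\theta\|$ is within $2\delta/\gamma$ of $\theta^*$. In test domain $b$, the error is $\Phi(-\langle\hat\theta,G(\gamma e,b)\rangle/\|\hat\theta\|)$. Since $\Phi'\le1/2$,
$$\mathrm{Err}_B\le\Phi(-\gamma)+(1+B)\,\mathbb E\delta .$$
With $n=d^8$ we have $\mathbb E\|\hat\mu-\mu\|=O(d^{-7/2})$. It remains to bound the projector error.

a) Apply Theorem 1 with $M=O(\sqrt d)$, $\lambda=1/(25\sqrt s)$ and $\log T=O(\log^2d)$. It gives $\mathbb E\|\hat P-P_S\|=O(d^{-5/2}\log d)$.

b) The clean differences are $2G(0,u_j)$. Since $u$ has a density, $s$ of them span $S$ almost surely, and $\hat P=P_S$.

c) The noisy differences have second moment
$$\Sigma=4G\,\mathrm{diag}(0,\mathbb Euu^\top)\,G^\top+\sigma^2I .$$
Its leading $s$-dimensional eigenspace is $S$, with gap at least $3$. Also $\|\Sigma\|\le6$ and $r:=\mathrm{tr}\,\Sigma/\|\Sigma\|\le2(s+\sigma^2d)$.

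Multiply each difference by an independent random sign. This centers it and leaves the sample second moment $\hat\Sigma$ unchanged. As $p_w\le2\varphi$, the resulting vectors are sub-Gaussian with an absolute constant. For such vectors, Koltchinskii and Lounici (2017) prove
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\big(\sqrt{r/k}+r/k\big).$$
The Davis–Kahan theorem now gives $\mathbb E\|\hat P-P_S\|\le C\sqrt{(s+\sigma^2d)/k}$. ∎

### A.4 Lower bounds when the labeled data are Gaussian

The next three lemmas place no limit on computation. Throughout, $N$ denotes a fresh $N(0,I_d)$ vector.

**Lemma 1** (Reflection). *Fix labeled clean pairs in latent coordinates, a subspace $V$ containing $\mu_0$ and all their endpoints, and a vector $\tau\in\mathbb R^d$. Let $G$ be uniform. Give a learner the images of the pairs under $G$ and any number of labeled samples $x=yG\mu_0+N$. Its expected error on $x=yG\tau+N$ is at least $\frac12-\|P_V\tau\|$.*

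*Proof.* Let $H=2P_V-I$. The matrix $GH$ is uniform and produces the same law of the learner's input as $G$. The expected error therefore equals the expected average of the errors for the two means $G\tau$ and $GH\tau$.

Write these means as $t_1\pm t_2$, where $t_1=GP_V\tau$. Their average error is the error on $x=yt_1+\eta t_2+N$, where $\eta$ is a uniform sign independent of $y$. Even a classifier that is told $\eta$ has error at least $\Phi(-\|t_1\|)\ge\frac12-\|P_V\tau\|$. ∎

We next choose a test domain for which $P_V\tau$ is small. The latent endpoints of pair $j$ are $y_j\mu_0+(\nu_j,\pm u_j)$. Let $A=\mathrm{span}\{\nu_j\}$ and $L=\mathrm{span}\{u_j\}$, and define
$$a=e-P_Ae,\qquad c=f-P_Lf,\qquad V=(A\times L)+\mathrm{span}\{(a,c)\},\qquad b=-\gamma\frac{\|a\|^2}{\|c\|^2}\,c.\tag{2}$$
Then $V$ contains $\mu_0$ and every endpoint.

**Lemma 2** (An Unobserved Test Shift). *Let $k<s$ and $k=o(d)$. Suppose the $u_j$ are independent and either standard Gaussian or drawn from $p_f$ in the high-frequency setting. Then:*

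a) *$\tau=(\gamma e,b)$ satisfies $\mathbb E\|P_V\tau\|=o(1)$.*

b) *With probability $1-o(1)$, we have $\|a\|\ge1/2$ and $\|c\|\ge d^{-2}$. In particular, $\|b\|\le\gamma d^2$.*

c) *If $k=o(s)$, then $\|b\|\le2\gamma$ with probability $1-o(1)$.*

*Proof.* The vector $\tau$ is orthogonal to $\{0\}\times L$ and to $(a,c)$. Thus $\|P_V\tau\|=\gamma\|P_Ae\|$. Since $\mathbb E\|P_Ae\|^2=k/(d-s)=o(1)$, part (a) and the bound on $\|a\|$ follow. Also $\|b\|\le\gamma/\|c\|$, so it remains to bound $\|c\|$. For $k=0$ we have $c=f$.

For $k\ge1$, take $f$ as the first coordinate vector. Split the matrix $[u_1,\dots,u_k]$ into its first row $h^\top$ and the remaining $(s-1)\times k$ block $U$. We have $\mathbb E\|h\|^2\le2k$. Moreover, $U$ is within $o(1)$ in total variation of a standard Gaussian matrix. Indeed, integrating out the first coordinate of $p_f$ leaves $\varphi\cdot(1+O(e^{-\omega^2/4}))$.

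Choose $z$ with $U^\top z=-h$ and $\|z\|\le\|h\|/\sigma_{\min}(U)$. The vector $(1,z)$ is orthogonal to $L$, so
$$\|c\|\ge\big(1+\|h\|^2/\sigma_{\min}(U)^2\big)^{-1/2}.$$

A $k\times k$ standard Gaussian matrix has least singular value at most $t$ with probability at most $2.35\,t\sqrt k$ (Sankar et al., 2006). Applying this to a square submatrix gives $\sigma_{\min}(U)\ge1/d$ with probability $1-o(1)$. Markov's inequality gives $\|h\|\le d^{3/4}$ with probability $1-o(1)$. This proves (b).

If $1\le k=o(s)$, then $\sigma_{\min}(U)\ge\sqrt s/2$ with probability $1-o(1)$, while $\|h\|^2/s\to0$ in probability. This proves (c). ∎

**Lemma 3** (Noisy Pairs). *Replace $p_w$ by $N(0,I_s)$ in the hard model, and let $\sigma>0$. Every learner has expected error at least $\frac12-C\gamma\sqrt{k/(\sigma^2d)}$ in the test domain $b=-\gamma f$.*

*Proof.* Reveal the restriction of $G$ to $\mathrm{span}\{\mu_0\}\oplus\{(0,v):v\perp f\}$, and condition on it. The vector $t=G(e,-f)/\sqrt2$ is then uniform on the unit sphere of a known subspace of dimension $d-s$. The labeled samples are independent of $t$, and a test input is $y\sqrt2\gamma t+N$.

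Write $P_S=P_0+rr^\top$, where $P_0$ is known and the unit vector $r=G\bar f$ is determined by $t$. Pair $j$ has the form
$$\big(y_j\mu+N_j,\ \ y_j\mu+(I-2P_S)N_j+\sigma N_j'\big),$$
with $N_j,N_j'$ standard Gaussian and independent of $G$. Replacing $P_S$ by $P_0$ gives a law that does not depend on $t$. The Kullback–Leibler divergence from the true law to that one is
$$\frac{4\,\mathbb E\langle r,N_j\rangle^2}{2\sigma^2}=\frac2{\sigma^2}.$$
Hence the mutual information $\mathcal I$ between $t$ and the output classifier is at most $2k/\sigma^2$.

For a fixed classifier $h$, let $W_h(t)$ be $1/2$ minus its test error. This function is odd in $t$. It is $C\gamma$-Lipschitz, because the total variation distance between unit-covariance Gaussians is at most the distance between their means. Concentration on the sphere gives
$$\log\mathbb E_t\,e^{\alpha W_h(t)}\le C\alpha^2\gamma^2/d\qquad\text{for all }\alpha>0 .$$
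By the Donsker–Varadhan inequality, $\mathbb EW_{\hat h}(t)\le\mathcal I/\alpha+C\alpha\gamma^2/d$. Optimizing over $\alpha$ proves the lemma. ∎

### A.5 Proof of Theorem 2

For each $d$, we distinguish two cases.

- **Case I** covers part (a), and part (b) when $s\ge\sigma^2d$. For large $d$ we have $k<s$, and $k=o(d)$. In part (b), also $k=o(s)$. We may give the learner clean pairs, since it can add noise itself. We choose $b$ by (2).
- **Case II** covers part (b) when $s<\sigma^2d$. Here $k=o(\sigma^2d)$ and $\sigma>d^{-1/2}$. We choose $b=-\gamma f$.

We build a CLWE distinguisher that simulates the learner's data and runs the learner. It outputs $1$ exactly when $\|b\|\le B\gamma$ and the resulting classifier errs on a fresh point from test domain $b$. We will verify two properties:

1. On CLWE samples, it outputs $1$ with probability at most $\mathrm{Err}_B+o(1)$.
2. On samples with uniform phases, it outputs $1$ with probability at least $\frac12-o(1)$.

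Assumption 1 then implies the theorem.

**Low frequency.** Use CLWE in dimension $s$. Given a sample $(g,\psi)$, accept $u=g$ with probability
$$\tfrac12\big[1+\sin(\psi+q(g))\big].$$
We have $\mathbb E\sin(\theta+N(0,\frac14))=\kappa\sin\theta$ for every $\theta$. On CLWE samples, the accepted vectors therefore have exactly the law $p_w$. On uniform phases, they are exactly standard Gaussian. In both cases the acceptance probability is $1/2+o(1)$, so polynomially many trials suffice except with negligible probability.

The distinguisher draws $G$ itself and uses the accepted vectors to generate the labeled data and the pairs. It knows their latent values, so it can compute $b$. Property 1 holds because the simulation is exact. Property 2 follows from Lemmas 1 and 2 in Case I, and from Lemma 3 in Case II. The running time is $\mathrm{poly}(d)=\mathrm{poly}(s)$.

**High frequency.** Now $S$ may be too small to hold a CLWE secret. We instead place the secret in a negligible rotation of $S$.

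*Step 1: directions to be fixed.* In Case I, first draw the latent pairs from their true law. This is efficient because $w=f$ is known. Define $V$ by (2), and output $0$ if the bounds in Lemma 2(b) fail. In Case II, let $V=\mathrm{span}\{\mu_0\}$.

Put $t=(I-P_V)\bar f$. In Case I,
$$\|t\|^2=\frac{\|a\|^2\|c\|^2}{\|a\|^2+\|c\|^2}\ge\frac1{8d^4}.$$
In Case II, $\|t\|^2=1/2$. In both cases $\dim(V+\mathrm{span}\{t\})\le2s\le d/2$. Fix a subspace $E$ of dimension $m=\lfloor d/2\rfloor$ orthogonal to $V$ and $t$, and identify it with $\mathbb R^m$. Let $w'\in E$ be the CLWE secret.

*Step 2: the implicit model.* Let $R$ rotate $t$ toward $w'$ through the acute angle $\alpha$ given by
$$\sin\alpha=\frac{6\sqrt m}{\omega\|t\|},$$
and let it fix the orthogonal complement of their plane. The distinguisher knows $\alpha$ but not $R$. The angle is negligible, $R$ fixes $V$, and
$$\omega R\bar f=\xi_0+6\sqrt m\,w',\qquad \xi_0:=\omega\big(\bar f-(1-\cos\alpha)t\big),\tag{3}$$
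where $\xi_0$ is known.

Draw $G_0$ uniformly and let $G=G_0R$. Conditionally on the latent pairs and $w'$, the matrix $G$ is uniform, so it defines a correctly distributed model. The matrices $G$ and $G_0$ give the same mean $\mu$. In Case I, they also give the same observed pairs.

*Step 3: the labeled data.* In domain $+$, we need $x=y\mu+G_0\zeta$, where $\zeta=R(\nu,u)$ has density proportional to
$$\varphi(\zeta)\Big[1+\kappa\sin\Big(\langle\omega R\bar f,\zeta\rangle+q\big((R^\top\zeta)_{\rm spu}\big)\Big)\Big].\tag{4}$$
In domain $-$, the noise has the law of $-G_0\zeta$, because $\nu$ is symmetric.

Given a sample $(g,\psi)$, form $\zeta$ with component $g$ in $E$ and a fresh standard Gaussian component in $E^\perp$. Accept it with probability
$$\tfrac12\Big[1+\sin\big(\psi+\langle\xi_0,\zeta\rangle+q(\zeta_{\rm spu})\big)\Big].$$
On CLWE samples, (3) shows that the accepted vector has density (4), except that $q(\zeta_{\rm spu})$ replaces $q((R^\top\zeta)_{\rm spu})$. These two phases differ by at most $\alpha\|\zeta\|^2$. The total variation error per sample is therefore $O(\alpha d)$, which is negligible. On uniform phases, the accepted vector is exactly standard Gaussian.

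*Step 4: noisy pairs and the test point.* Let $\Pi$ project onto the spurious latent coordinates. In Case II, generate each pair from an accepted $\zeta$ as
$$\big(y\mu+G_0\zeta,\ \ y\mu+G_0(I-2\Pi)\zeta+\sigma N\big).$$
The true pair has $R\Pi R^\top$ in place of $\Pi$. The Gaussian noise makes the additional total variation error $O(\alpha\sqrt d/\sigma)$. This is negligible because $\sigma>d^{-1/2}$.

In both cases, draw the test point as $yG_0(\gamma e,b)+N$. Using $G_0$ in place of $G$ costs $O(\alpha\gamma(1+B))$ in total variation, which is also negligible.

*Step 5: conclusion.* There are polynomially many samples, so the total simulation error is negligible. This proves Property 1.

On uniform phases, the labeled data are exactly Gaussian, with mixing matrix $G_0$. In Case I, the latent pairs are independent of $G_0$, so Lemmas 1 and 2 apply. In Case II, the whole experiment is that of Lemma 3. This proves Property 2. The distinguisher has size $\mathrm{poly}(d)=\mathrm{poly}(m)$, which completes the proof. ∎
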